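# Sample Complexity of Affine Maximizer Auctions by Rounding Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated mechanism design selects a combinatorial auction by its revenue on sampled valuations, so one needs to know how many samples make that revenue a reliable estimate. Balcan, Sandholm and Vitercik (2016) proved upper and lower bounds on this number for affine maximizer auctions, virtual valuation combinatorial auctions, and $\lambda$-auctions. We give a short, elementary proof of their theorem, with stronger bounds. The idea is to round each bidder's payment separately. Whether a single payment reaches a grid point is decided by linear inequalities in the auction's own parameters. One count of sign vectors and a union bound then give uniform convergence. The proof needs no Rademacher calculus, no pseudo-dimension, and no change of parameters.

## 1 Introduction

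A seller of several items rarely knows the distribution of the bidders' valuations. A practical alternative is to fix a family of truthful auctions and search it for one that earns high revenue on a sample [Likhodedov and Sandholm, 2004]. Whatever search method is used, its output can be trusted once average revenue is close to expected revenue for every auction in the family. The number of samples this takes is the *sample complexity of uniform convergence*. We reprove the main theorem of Balcan et al. [2016], which bounds this quantity for the standard families of deterministic auctions.

### 1.1 The Auction Classes

An *affine maximizer auction* (AMA) modifies the VCG mechanism by giving each bidder a weight and each allocation a boost [Roberts, 1979]. In a *virtual valuation combinatorial auction* (VVCA), the boost is a sum of one term per bidder [Likhodedov and Sandholm, 2004]. In a *$\lambda$-auction*, all weights equal one [Jehiel et al., 2007]. Two smaller classes, mixed bundling auctions with and without reserve prices, appear in Section 4.

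### 1.2 Summary of Results and Techniques

Suppose there are $n\ge2$ bidders and $m$ items, and that revenue lies in $[0,U]$. Let $\epsilon$ be the permitted error and $\delta$ the failure probability.

**Theorem 1** (Balcan et al., 2016). *For AMAs, VVCAs, and $\lambda$-auctions, the sample complexity of uniform convergence is*
$$\widetilde O\left(\left[\frac U\epsilon\, n^m\sqrt m\,\bigl(U+n^{m/2}\bigr)\right]^2\right).$$
*It is $\Omega(n^m)$ for $\lambda$-auctions and $\Omega(2^m)$ for VVCAs.*

We show in Theorem 2 that
$$O\left(\left(\frac U\epsilon\right)^2\left[d\left(m\log n+\log\frac U\epsilon\right)+\log\frac1\delta\right]\right) \tag{1}$$
samples suffice for any class of AMAs whose parameter vectors span a space of dimension $d$. The weights, boosts and valuations need not be bounded. Theorem 3 gives the lower bounds $\Omega(n^m)$ for $\lambda$-auctions and $\Omega(n2^m)$ for VVCAs, already for additive bidders.

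The obstacle in the upper bound is that each payment is divided by its bidder's weight. Revenue is therefore a sum of fractions with $n$ different denominators. A single payment has only one denominator, and comparing that payment with a constant clears it and leaves linear inequalities. So we round the payments before adding them. A fine grid costs little, because the number of inequalities enters the bound only through its logarithm.

### 1.3 Additional Related Research

Balcan et al. [2016] split revenue into $n+1$ functions and bound their Rademacher complexities. This uses composition rules for sums, maxima and products, Talagrand's contraction lemma, and the VC dimension of intersections of halfspaces.

The simplest earlier proof we know, and the closest to ours, is that of Balcan et al. [2018]. It has four steps:

1. Pass to a higher-dimensional parameter space in which revenue is piecewise linear.
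2. Count the cells of a hyperplane arrangement in that space.
3. Subdivide each cell by a second arrangement, which depends on the cell, and deduce a pseudo-dimension bound.
4. Apply the theorem that pseudo-dimension controls uniform convergence [Pollard, 1984], which rests on a covering bound and symmetrization.

We keep their idea of counting regions of the parameter space. Rounding the payments removes steps 1 and 3 and the covering bound in step 4. What remains is one count and symmetrization, both proved in Section 2.2. Avoiding the larger space also saves a factor of $n$ for AMAs and VVCAs, while rounding costs the term $\log(U/\epsilon)$ in (1).

Morgenstern and Roughgarden [2016] also use linear descriptions of allocation rules, followed by a pseudo-dimension analysis of revenue. Balcan et al. [2021] treat general piecewise structured classes. One could obtain a bound like (1) by clearing all $n$ denominators at once and applying Goldberg and Jerrum [1995], but that route relies on real algebraic geometry. Syrgkanis [2017] gives short counting proofs for other auction classes. They concern empirical revenue maximizers and do not give uniform convergence.

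Quantizing function values is a standard device [Anthony and Bartlett, 1999, Chapter 12]. Our contribution is to apply it to the individual payments, where it makes the problem linear. Our lower bounds use the valuation profiles of Balcan et al. [2016] and their idea of separating sampled from unsampled profiles. We replace their four revenue lemmas by one.

## 2 Preliminaries

### 2.1 Mechanism design background

An allocation $o=(o_1,\dots,o_n)$ is a list of disjoint bundles of items. The set $\mathcal O$ of allocations has size $K=(n+1)^m$. A profile $v=(v_1,\dots,v_n)$ gives each bidder a real value for each bundle.

An AMA is a vector $A=(w,\lambda)$ of weights $w_1,\dots,w_n>0$ and boosts $\lambda(o)\in\mathbb R$. Define the scores
$$s_A(v,o)=\lambda(o)+\sum_i w_iv_i(o_i),\qquad s_{A,-j}(v,o)=\lambda(o)+\sum_{i\ne j}w_iv_i(o_i).$$
For fixed $v$ and $o$, these are linear forms in $A$. The auction chooses the allocation $o^*$ maximizing $s_A(v,\cdot)$, with ties broken by a fixed order on $\mathcal O$. Bidder $j$ pays
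$$p_{A,j}(v)=\frac1{w_j}\max_{o\in\mathcal O}\bigl[s_{A,-j}(v,o)-s_{A,-j}(v,o^*)\bigr]. \tag{2}$$
Taking $o=o^*$ shows that payments are nonnegative. The revenue is $rev_A(v)=\sum_jp_{A,j}(v)$.

A $\lambda$-auction has $w_j=1$ for all $j$. A VVCA has $\lambda(o)=\sum_jc_{j,o_j}$ for some numbers $c_{j,b}$ indexed by bidders and bundles. The *dimension* of a class of AMAs is the dimension of the linear span of its vectors $(w,\lambda)$. It is always at most $n+K$, and it is at most $n+n2^m$ for VVCAs.

### 2.2 Learning theory background

Fix a class $\mathcal A$ of AMAs and a set $X$ of profiles such that $rev_A:X\to[0,U]$ for all $A\in\mathcal A$. The sample complexity $N(\epsilon,\delta,\mathcal A)$ is the least positive integer $N_0$ with the following property. For every distribution $\mathcal D$ on $X$ and every $N\ge N_0$, independent samples $v^1,\dots,v^N\sim\mathcal D$ satisfy
$$\sup_{A\in\mathcal A}\left|\frac1N\sum_{i=1}^Nrev_A(v^i)-\mathbb E_{v\sim\mathcal D}\,rev_A(v)\right|\le\epsilon$$
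with probability at least $1-\delta$. In upper bounds we assume $\epsilon<U$, since otherwise one sample suffices. As usual, suprema are assumed measurable, and logarithms inside $O(\cdot)$ are taken to be at least one.

We use two classical lemmas and prove both. The first is a crude form of the count for hyperplane arrangements [Buck, 1943]. Its proof is the vertex argument familiar from threshold logic [Muroga, 1971].

**Lemma 1.** *Let $\ell_1,\dots,\ell_L$ be linear forms on $\mathbb R^d$, with $L\ge1$. As $\theta$ varies, the vector $(\operatorname{sgn}\ell_i(\theta))_{i\le L}\in\{-1,0,1\}^L$ takes at most $(3L)^d$ values.*

*Proof.* We may assume that the common kernel of the forms is zero, since passing to the quotient by it only lowers $d$. Given a sign vector that occurs, impose $\ell_i\le-1$, $\ell_i=0$, or $\ell_i\ge1$ according to its $i$th entry. The resulting polyhedron is nonempty, by scaling, and contains no line. It therefore has a vertex, which has the given sign vector. This vertex is the unique solution of some $d$ of the $3L$ equations $\ell_i=c$ with $c\in\{-1,0,1\}$. There are at most $(3L)^d$ such points. ∎

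The second lemma combines the symmetrization of Vapnik and Chervonenkis [1971] with the exponential moment bound of Hoeffding [1963].

**Lemma 2.** *Let $C,d\ge1$ and $B=8(U/\epsilon)^2$. Let $\mathcal F$ be a class of functions $X\to[0,U]$ that, for every $N$, has at most $(CN)^d$ distinct restrictions to any $2N$ points. If*
$$N\ge 2B\left[d\ln(2BCd)+\ln\frac2\delta\right],$$
*then, with probability at least $1-\delta$, every $f\in\mathcal F$ has its average over $N$ samples within $\epsilon/2$ of its expectation.*

*Proof.* Put $Z=\sup_f\left|\sum_i(f(v^i)-\mathbb Ef)\right|$. Draw a second independent sample $u^1,\dots,u^N$ and independent uniform signs $\sigma_i$. For $t>0$,
$$\mathbb E\,e^{tZ}\le\mathbb E\sup_f\exp\left(t\Bigl|\sum_i\sigma_i\bigl(f(v^i)-f(u^i)\bigr)\Bigr|\right)\le2(CN)^de^{Nt^2U^2/2}.$$
The first inequality follows from Jensen's inequality and the fact that exchanging $v^i$ and $u^i$ preserves the joint distribution. For the second, fix both samples and bound the supremum by the sum over the distinct restrictions. Then use $e^{|x|}\le e^x+e^{-x}$ and $\mathbb E\,e^{\sigma_ix}=\cosh x\le e^{x^2/2}$.

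Markov's inequality with $t=\epsilon/(2U^2)$ gives
$$\Pr[Z>N\epsilon/2]\le2(CN)^de^{-N/B}.$$
Applying $\ln x\le x$ to $x=N/(2Bd)$ gives $d\ln(CN)\le d\ln(2BCd)+N/(2B)$. So this probability is at most $\delta$. ∎

## 3 The Sample Complexity of AMAs

### 3.1 Upper Bound for AMAs, VVCAs, and $\lambda$-Auctions

Revenue can take infinitely many values even on one profile. We show that rounding the payments leaves few enough possibilities to apply Lemma 2.

**Theorem 2.** *If $\mathcal A$ is a class of AMAs of dimension $d$ with revenue in $[0,U]$, then $N(\epsilon,\delta,\mathcal A)$ is bounded by (1).*

*Proof.* Let $\eta=\epsilon/(2n)$ and define the rounded revenue
$$f_A(v)=\sum_{j=1}^n\eta\left\lfloor\frac{p_{A,j}(v)}\eta\right\rfloor\in[0,U].$$
Since $0\le rev_A-f_A\le\epsilon/2$, the sample average and the expectation of $rev_A-f_A$ differ by at most $\epsilon/2$. It thus suffices to apply Lemma 2 to the functions $f_A$.

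Let $G$ be the set of multiples of $\eta$ in $(0,U]$. For a profile $v\in X$, consider the following linear forms in $A=(w,\lambda)$, for all $o,o'\in\mathcal O$, all bidders $j$, and all $z\in G$:
$$s_A(v,o)-s_A(v,o'),\qquad s_{A,-j}(v,o)-s_{A,-j}(v,o')-zw_j.$$
There are $K^2(1+n|G|)\le3n^2K^2U/\epsilon$ of them.

Their signs determine $f_A(v)$. Indeed, the forms of the first kind determine $o^*$. By (2) and $w_j>0$,
$$p_{A,j}(v)\ge z\quad\Longleftrightarrow\quad s_{A,-j}(v,o)-s_{A,-j}(v,o^*)-zw_j\ge0\ \text{ for some }o\in\mathcal O.$$
So the forms of the second kind determine which points of $G$ each payment reaches. As $0\le p_{A,j}(v)\le rev_A(v)\le U$, the number of such points is $\lfloor p_{A,j}(v)/\eta\rfloor$.

Now take any $2N$ profiles and apply Lemma 1 to all of their forms, restricted to the span of $\mathcal A$. The functions $f_A$ have at most $(CN)^d$ restrictions to these profiles, where $C=18n^2K^2U/\epsilon$. Since $d\le2K$, we have $\ln(2BCd)=O(m\log n+\log(U/\epsilon))$, and Lemma 2 gives (1). ∎

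*Proof of Theorem 1.* Each of the three classes has dimension at most $n+(n+1)^m\le2n^{2m}$. The same holds for any subclass with bounded parameters. By Theorem 2, $\widetilde O\bigl([\frac U\epsilon n^m\sqrt m]^2\bigr)$ samples suffice. This is the claimed bound without the factor $(U+n^{m/2})^2\ge1$. The lower bounds follow from Theorem 3 below. ∎

**Remark 1.** The proof of Theorem 2 works for any tie-breaking rule that depends only on the profile and the set of tied allocations. Theorem 1 also holds if each auction has its own tie-breaking order. That multiplies the count by at most $K!$, which is covered by taking $d=n+K$ and replacing $C$ by $KC$.

### 3.2 Lower Bounds for $\lambda$-Auctions and VVCAs

We construct an auction that earns revenue only on the profiles missing from the sample. Call an allocation $a$ *complete* if it assigns every item. For such an $a$, let $v^a$ be the additive profile $v^a_j(b)=|b\cap a_j|$. Let $a^{-j}$ be $a$ with Bidder $j$'s bundle replaced by the empty set.

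**Lemma 3.** *Let $A$ have unit weights and nonpositive boosts. If $a$ is complete and $\lambda(a)>-1$, then for every bidder $j$,*
$$\lambda(a^{-j})-\lambda(a)\le p_{A,j}(v^a)\le-\lambda(a).$$

*Proof.* On $v^a$, the allocation $a$ has score $m+\lambda(a)>m-1$ and every other allocation has score at most $m-1$. Hence $a$ is chosen. The bidders other than $j$ have total value at most $m-|a_j|$ for any allocation, with equality at both $a$ and $a^{-j}$. So the bracket in (2) is at most $-\lambda(a)$ for every $o$, and it equals $\lambda(a^{-j})-\lambda(a)$ at $o=a^{-j}$. ∎

**Theorem 3.** *Let $\epsilon,\delta\in(0,1)$, and let $X$ contain the additive profiles with item values in $\{0,1\}$. The sample complexity is at least $(1-\epsilon)n^m$ for $\lambda$-auctions, and hence for AMAs. It is at least $(1-\epsilon)(n-1)(2^m-1)$ for VVCAs.*

*Proof.* For each class we define a set $V$ of complete allocations. Given $H\subseteq V$ and $\beta\in(0,1)$, we also define an auction with unit weights.

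- *$\lambda$-auctions.* Let $V$ consist of all $n^m$ complete allocations. Set $\lambda=-\beta$ on $H$ and $\lambda=0$ elsewhere.
- *VVCAs.* For $j\ge2$ and $b\ne\emptyset$, let $a(j,b)$ give $b$ to Bidder $j$ and the remaining items to Bidder 1. Let $V$ consist of these $(n-1)(2^m-1)$ allocations. Set $c_{j,b}=-\beta$ if $a(j,b)\in H$, and set all other coefficients to zero.

In both cases the boosts are nonpositive, equal to $-\beta$ on $H$, and equal to zero on $V\setminus H$. Moreover, every $a\in V$ has a bidder $j$ with $\lambda(a^{-j})=0$. In the first case take any $j$ with $a_j\ne\emptyset$, and in the second take the $j$ with $a=a(j,b)$. By Lemma 3 and the nonnegativity of payments, the revenue on $v^a$ is zero for $a\in V\setminus H$ and at least $\beta$ for $a\in H$.

Let $\mathcal D$ be uniform on $\{v^a:a\in V\}$, and suppose $N<(1-\epsilon)|V|$. Choose $\beta\in(0,1)$ with $\beta(1-N/|V|)>\epsilon$. Given any sample of size $N$, let $H$ be the set of $a\in V$ such that $v^a$ was not drawn. The corresponding auction has average revenue zero on the sample, while its expected revenue is at least $\beta|H|/|V|>\epsilon$. Uniform convergence therefore fails with probability one. ∎

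## 4 The Sample Complexity of Mixed Bundling Auctions

The proof of Theorem 1 is complete. We now show that the same tools recover the other two auction upper bounds of Balcan et al. [2016], their Theorems 2 and 3.

Let $g(o)=1$ if one bidder receives every item in $o$, and let $g(o)=0$ otherwise. A *mixed bundling auction* (MBA) is a $\lambda$-auction with $\lambda(o)=c\,g(o)$ for some $c\ge0$ [Jehiel et al., 2007]. An MBA *with reserve prices* $r_1,\dots,r_m$ (MBARP) also adds to $\lambda(o)$ the reserve prices of the unsold items [Tang and Sandholm, 2012].

**Theorem 4.** *The sample complexities for MBARPs and for MBAs are, respectively,*
$$O\left(\frac{U^2}{\epsilon^2}\left[m^2\log n+m\log\frac U\epsilon+\log\frac1\delta\right]\right)\quad\text{and}\quad O\left(\frac{U^2}{\epsilon^2}\left[\log\frac U\epsilon+\log\frac1\delta\right]\right).$$

*Proof.* MBARPs have dimension at most $m+2$, so Theorem 2 gives the first bound.

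For MBAs, Balcan et al. [2016] observed that the revenue on a fixed profile consists of at most two monotone pieces as a function of $c$. To see this, let $o^k$ be the first allocation of maximum welfare among those with $g=k$, for $k=0,1$. The auction chooses $o^0$ on an initial, possibly empty, interval of values of $c$, and chooses $o^1$ afterwards. On either interval, (2) is a maximum of affine functions of $c$ with slopes $g(o)-g(o^*)$. These slopes are all nonnegative on the first interval and all nonpositive on the second.

Round the revenue down to a multiple of $\epsilon/2$. Each monotone piece takes at most $1+2U/\epsilon\le3U/\epsilon$ rounded values. Each profile thus splits $[0,\infty)$ into at most $6U/\epsilon$ intervals of constant rounded revenue. The common refinement for $2N$ profiles has at most $12NU/\epsilon$ intervals. Apply Lemma 2 with $d=1$ and $C=12U/\epsilon$, and account for the rounding error as in Theorem 2. ∎

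## 5 Conclusion

The rounded payments of an affine maximizer auction are determined by the signs of linear forms in its weights and boosts. This reduces uniform convergence to a single elementary count. Together with one payment calculation for the lower bounds, it proves the theorem of Balcan et al. [2016] in full.

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Balcan, M.-F., DeBlasio, D., Dick, T., Kingsford, C., Sandholm, T., and Vitercik, E. (2021). How much data is sufficient to learn high-performing algorithms? In *STOC*. arXiv:1908.02894.

Balcan, M.-F., Sandholm, T., and Vitercik, E. (2016). Sample complexity of automated mechanism design. In *NIPS*. Theorem numbers refer to arXiv:1606.04145.

Balcan, M.-F., Sandholm, T., and Vitercik, E. (2018). A general theory of sample complexity for multi-item profit maximization. In *EC*. Extended version: Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms, arXiv:1705.00243.

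Buck, R. C. (1943). Partition of space. *American Mathematical Monthly*, 50.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Jehiel, P., Meyer-ter-Vehn, M., and Moldovanu, B. (2007). Mixed bundling auctions. *Journal of Economic Theory*, 134.

Likhodedov, A. and Sandholm, T. (2004). Methods for boosting revenue in combinatorial auctions. In *AAAI*.

Morgenstern, J. and Roughgarden, T. (2016). Learning simple auctions. In *COLT*.

Muroga, S. (1971). *Threshold Logic and Its Applications*. Wiley.

Pollard, D. (1984). *Convergence of Stochastic Processes*. Springer.

Roberts, K. (1979). The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*. North-Holland.

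Syrgkanis, V. (2017). A sample complexity measure with applications to learning optimal auctions. In *NIPS*. arXiv:1704.02598.

Tang, P. and Sandholm, T. (2012). Mixed-bundling auctions with reserve prices. In *AAMAS*.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.
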